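# Paths versus Polynomial Degree in Least-Squares Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many simulated paths least-squares value iteration needs when it fits polynomials of degree $K$ in a Gaussian optimal stopping problem, drawing $n$ new paths at each date. Glasserman and Yu found a threshold of order $K\asymp\log n$ for one period, worst-case payoffs, and a simplified algorithm in which the Gram matrix is known. For ordinary least squares, any fixed number of periods, and fixed bounded payoffs, we prove that the threshold is
$$K\sim\kappa^\star\frac{(\log n)^{3/2}}{\sqrt{\log\log n}},$$
where $\kappa^\star$ solves an explicit equation in the transition variances. Below it, the estimated value is consistent. Above it, for degrees up to a power of $n$, the estimate tends to $+\infty$ in probability. The result covers Brownian motion and the stationary Ornstein–Uhlenbeck process at equally spaced dates. We also show that the known-Gram algorithm converges in mean with polynomially many paths.

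## 1 Introduction and Background

Let $S_1,\dots,S_{H+1}$ be a Markov chain with standard Gaussian marginals and transitions
$$S_{t+1}=r_tS_t+\sigma_tG_t,\qquad r_t\in(0,1),\quad \sigma_t^2=1-r_t^2,$$
where $S_1,G_1,G_2,\dots$ are independent standard Gaussians. Standardized Brownian motion at equally spaced dates has $\sigma_t^2=1/(t+1)$. A stationary Ornstein–Uhlenbeck process has constant $\sigma_t^2$. Given payoffs $g_t$, the optimal stopping problem is to compute
$$v=\sup_\tau \mathbb E\,g_\tau(S_\tau).$$

Fitted value iteration works backward in time. At each date it regresses simulated next-period values on features of the current state, and then takes the maximum of the fit and the payoff. It is a basic method in reinforcement learning [MS08] and option pricing [Car96, TVR01], where polynomials are a standard choice of features. Raising the degree $K$ reduces the approximation error. The question is how fast $K$ may grow with the number $n$ of paths.

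Glasserman and Yu [GY04] studied this question with independent paths at each date. They replaced the sample Gram matrix by its expectation, a method known as quasi-regression. For a single period and worst-case polynomial payoffs, they proved that the mean-square error passes from zero to infinity at an explicit multiple of $\log n$. For several periods they obtained an upper bound, whose exponent grows with the number of dates.

Their analysis leaves open the threshold for least squares itself, for several periods, and for a payoff that does not vary with $K$. We determine it.

### Main results

Set $\sigma_0=1$, and let $\kappa^\star$ be the unique positive solution of
$$\sum_{t=0}^{H-1}(2\kappa^\star-\sigma_t^2)_+=1. \tag{1.1}$$

**Informal Theorem 1 (Threshold for least squares).** Suppose that the payoffs are bounded, the last payoff is not constant, and $\sigma_t$ is nonincreasing. The critical number of paths for least-squares value iteration of degree $K$ satisfies
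$$\log n\sim\left(\frac{2K^2\log K}{3(\kappa^\star)^2}\right)^{1/3}.$$
With more paths, the estimate converges to $v$ in probability. With fewer, down to a fixed power of $K$, it converges to $+\infty$ in probability.

**Informal Theorem 2 (Polynomial sample size for quasi-regression).** For the same problems, the estimator of [GY04] converges in mean once $n\ge K^C$, where $C$ depends only on $\max_t r_t$. It converges in mean square once $n\gg K9^K$, for every fixed horizon.

**The least-squares threshold: remarks and related work.** Convergence with a fixed basis was proved in [TVR01], and in [CLP02] for the stopping-time variant of Longstaff and Schwartz [LS01]. Guarantees with growing bases and polynomially many paths are available under bounded support or for bounded or truncated fits [Ste04, Egl05, Zan13]. Gerhold [Ger11] extended the analysis of [GY04] to several Lévy models. We know of no earlier threshold for the untruncated least-squares recursion.

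Stability of a single least-squares fit is usually established through concentration of the Gram matrix [CDL13]. For Gaussian samples, that approach needs $n$ exponential in $K$, which is far more than our critical sample size. The growth of polynomials between fixed sampling nodes is studied in [CR92, APS19]. Our lower bound adapts the saturated regions and dual polynomials of the theory of discrete orthogonal polynomials [Rak96, BKMM07] to random nodes. We prove the facts of this kind that we need.

Four features of the result deserve mention.

- **The regressions are on-policy and almost exactly specified.** Every continuation value is within $e^{-cK}$ of a polynomial of degree $K$. The known exponential lower bounds for offline reinforcement learning [WFK21] use distribution shift and a lack of Bellman completeness.
- **The failure is typical.** It has probability tending to one, and it occurs for a fixed payoff. An example is the Black–Scholes put with polynomials in the log-price.
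- **The horizon enters the exponent.** For Brownian motion, $\kappa^\star=1,\ 5/8,\ 11/24$ when $H=1,2,3$. As $H\to\infty$, $2H\kappa^\star$ tends to the root $x\approx3.146$ of $x-\log x=2$.
- **Untruncated fits and independent batches are both essential.** Reusing one set of paths removes the instability (Remark 4.2). Sample splitting therefore raises the required sample size from at most nearly linear to stretched exponential.

**Quasi-regression: remarks and related work.** The lower bound of [GY04] comes from fourth moments of Hermite polynomials, which are dominated by rare paths. Theorem 4.1 uses lower moments and so is consistent with that bound. It shows that, for convergence in probability, the known Gram matrix is far better than the sample Gram matrix.

Section 2 defines the two estimators. Section 3 states the threshold and its ingredients, and Section 4 treats quasi-regression. Section 5 lists open questions. The proofs are in the appendices.

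## 2 Fitted value iteration

**Assumptions.** The horizon $H\ge1$, the correlations $r_t$, and the measurable payoffs $g_t:\mathbb R\to[0,1]$ are fixed. Write $r=\max_t r_t$ and $r_0=0$.

Let $\gamma=\mathcal N(0,1)$, and let $\mathcal P_K$ be the real polynomials of degree at most $K$. With $G\sim\gamma$, the dynamic program is
$$C_{H+1}=0,\qquad V_t=\max(g_t,C_t),\qquad C_t(x)=\mathbb E\,V_{t+1}(r_tx+\sigma_tG),$$
and $v=C_0$. Let $\overline C_t$ be the $L^2(\gamma)$ projection of $C_t$ onto $\mathcal P_K$. The transition multiplies the normalized Hermite polynomial $\phi_j$ by $r_t^j$, so
$$\|C_t-\overline C_t\|_{L^2(\gamma)}\le r^{K}. \tag{2.1}$$

For each $t=0,\dots,H$, draw an independent batch of $n$ independent pairs $(X_{t,i},Z_{t+1,i})$ of standard Gaussians with correlation $r_t$. Each date $1\le t\le H$ thus has *design points* $X_{t,i}$ and independent *evaluation points* $Z_{t,i}$.

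### 2.1 Least squares

At date $t$, identify a polynomial with its vector of values at the design points, and write
$$\langle p,q\rangle=\sum_i p(X_{t,i})q(X_{t,i}),\qquad \|p\|^2=\langle p,p\rangle.$$
This norm is not divided by $n$. Let $\Pi_t$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal P_K$ for $t\ge1$, and onto the constants for $t=0$. Starting from $\widehat C_{H+1}=0$, set
$$\widehat V_{t+1}=\max(g_{t+1},\widehat C_{t+1}),\qquad \widehat C_t=\Pi_t\big(\widehat V_{t+1}(Z_{t+1,i})\big)_{i\le n}.$$
The estimate is $\widehat v=\widehat C_0=n^{-1}\sum_i\widehat V_1(Z_{1,i})$.

Put $e_t=\widehat C_t-\overline C_t$ and $\overline V_t=\max(g_t,\overline C_t)$. Then
$$e_t=\Pi_ty_t+\Pi_t\xi_t, \tag{2.2}$$
where
$$y_{t,i}=(\widehat V_{t+1}-\overline V_{t+1})(Z_{t+1,i}),\qquad \xi_{t,i}=\overline V_{t+1}(Z_{t+1,i})-\overline C_t(X_{t,i}).$$
These vectors satisfy
$$|y_{t,i}|\le|e_{t+1}(Z_{t+1,i})|,\qquad \|\Pi_t\xi_t\|=O_{\mathbb P}(\varepsilon_n),\qquad \varepsilon_n:=\sqrt K+\sqrt n\,r^K. \tag{2.3}$$
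To see the second bound, remove the bars in $\xi_t$. By (2.1), this changes it by a vector of norm $O_{\mathbb P}(\sqrt n\,r^K)$. Given the design, the resulting entries are independent and centered, with variance at most one. Their projection has expected squared norm at most $K+1$.

### 2.2 Quasi-regression

The estimator of [GY04] starts from $\widetilde C_{H+1}=0$ and sets $\widetilde V_t=\max(g_t,\widetilde C_t)$, where
$$\widetilde C_t=\sum_{j=0}^K\Big(\frac1n\sum_i\widetilde V_{t+1}(Z_{t+1,i})\phi_j(X_{t,i})\Big)\phi_j.$$
Its output is $\widetilde v=n^{-1}\sum_i\widetilde V_1(Z_{1,i})$.

## 3 Instability of least squares beyond the critical degree

Let $K=K(n)\to\infty$, and write
$$L=\log n,\quad \ell=\log L,\quad a=\sqrt{2L},\quad \kappa_n=\frac{K\sqrt\ell}{L^{3/2}},\quad \Gamma=\kappa_nL.$$
Set $\bar r=(1+r)/2$ and $c_0=(1-r)^2/16$. The abbreviation w.h.p. means with probability tending to one. We write $A\preceq B$ if, for every fixed $\epsilon>0$, $A\le n^\epsilon B$ w.h.p. For $\kappa\ge0$, define
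$$\theta_t(\kappa)=\sum_{j=t}^{H-1}\big(\kappa-\sigma_j^2/2\big)_+ .$$
Thus $\theta_H=0$, and (1.1) says that $\theta_0(\kappa^\star)=1/2$.

### 3.1 The threshold

**Theorem 3.1 (Sharp threshold).**

1. If $\limsup\kappa_n<\kappa^\star$, then $\widehat v\to v$ in probability.
2. If $\kappa_n\to\kappa\in(0,\infty)$, then $|\widehat v-v|\preceq n^{\theta_0(\kappa)-1/2}$.

Suppose in addition that $g_{H+1}$ is not almost everywhere constant and that $r_1\le\dots\le r_{H-1}$.

3. If $\kappa_n\to\kappa\in(\kappa^\star,\infty)$, then $\log\widehat v/\log n\to\theta_0(\kappa)-1/2$ in probability.
4. If $\liminf\kappa_n>\kappa^\star$ and $K\le n^{c_0}$, then $\widehat v\to+\infty$ in probability.

### 3.2 Mechanism behind the threshold

A fit can be very large at the few evaluation points near $\pm a$, where the design is sparse. These values become outliers in the regression at the preceding date. There they sit near $\pm r_ta$, where the design is denser and their influence is damped. The threshold balances these two effects.

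Define $b(m)$ by $n\gamma((b(m),\infty))=m$, and put $b_s=b(L^s)$. We omit the date from statements that concern a single date $t\ge1$.

**Lemma 3.2 (Growth away from the design).** Suppose that $\kappa_n\to\kappa\in[0,\infty)$, and fix $\eta\in(0,1)$. Uniformly over $p\in\mathcal P_K$,
$$\sup_{|x|\le b_2}e^{-x^2/4}|p(x)|\preceq n^{-1/2}\|p\|, \tag{3.1}$$
$$\sup_{|x|\le b_\eta}|p(x)|\preceq n^{\kappa\sqrt{1-\eta}}\|p\|,\qquad \max_i|p(Z_i)|\preceq n^\kappa\|p\|. \tag{3.2}$$

By (3.2), evaluation amplifies an error by at most $n^\kappa$. By (3.1), projection damps an outlier near $\pm r_ta$ by $n^{-\sigma_t^2/2}$. This explains the summands of $\theta_t$.

For the lower bound, the amplification must be attained with a positive sign, because the maximum with the payoff discards negative excursions. We show this first for the initial regression and then for fits to outliers.

**Proposition 3.3 (The initial regression).** Suppose that $\liminf\kappa_n>0$, $K\le n^{c_0}$, and $g_{H+1}$ is not almost everywhere constant. For every $\epsilon>0$, w.h.p.,
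$$\max_ie_H(Z_{H,i})\ge e^{(1-\epsilon)\Gamma}.$$

**Proposition 3.4 (Fits to a few outliers).** Suppose that $\kappa_n\to\kappa\in(0,\infty)$, and fix $\eta\in(0,1/2)$. Consider vectors $y$ supported on at most $3L^\eta$ indices, each with $|X_i|\le\bar ra-1$. Uniformly over the fits $e=\Pi y$,
$$\max_{i:\,|Z_i|\le b_{2\eta}}e(Z_i)\succeq n^{\kappa\sqrt{1-2\eta}}\|e\|,\qquad \sup_{[-1,1]}|e|\succeq n^{-1/2}\|e\|.$$

The last ingredient shows that an inflated average survives the remaining regressions.

**Lemma 3.5 (Persistence).** If $K\le n^{c_0}$, then w.h.p., for $1\le t\le H$,
$$\sum_i\widehat V_{t+1}(Z_{t+1,i})\le\sum_i|\widehat C_t(X_{t,i})|\le7L\sum_i\widehat V_t(Z_{t,i}).$$

Appendix B proves these four statements and deduces Theorem 3.1.

## 4 Convergence of quasi-regression with polynomially many paths

**Theorem 4.1.** Fix $0<\alpha<(1-r)/2$. There is $C=C(H,r,\alpha)$ such that, for $K\ge1$,
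$$\mathbb E|\widetilde v-v|\le C\big(r^K+K^{3/2}n^{-\alpha}\big)\qquad\text{if }K^{3/2}\le n^\alpha,$$
and
$$\mathbb E|\widetilde v-v|^2\le C\big(r^{2K}+K9^K/n\big)\qquad\text{if }K9^K\le n.$$

The proof is in Appendix C. Take $K=\lfloor n^c\rfloor$ with $c>0$ small, under the assumptions of Theorem 3.1. On the same data, quasi-regression converges at a polynomial rate and least squares diverges.

**Remark 4.2 (Reusing paths).** If one set of paths serves all dates, then $Z_{t,i}=X_{t,i}$. Equations (2.2) and (2.3) still hold and give $\|e_t\|\le\|e_{t+1}\|+O_{\mathbb P}(\varepsilon_n)$. Hence $\widehat v-v=O_{\mathbb P}(r^K+\sqrt{K/n})$.

## 5 Discussion and open questions

The threshold is set by a polylogarithmic number of extreme observations. The error terms in our exponents decay only as powers of $1/\log\log n$, so the theorem should not be used as a numerical rule for choosing $K$. Finding the width of the transition would address this.

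The lower bound uses monotone correlations so that the amplifying dates are consecutive. For irregular dates, our upper bound remains valid but may not be sharp. We also do not treat degrees above $n^{c_0}$, horizons that grow with $n$, polynomials in a lognormal state, or multivariate states.

## Appendix A. Supporting facts

Constants $c,C>0$ may depend on fixed parameters, but not on $n$ or $K$.

### A.1 Polynomial inequalities

Let $p\in\mathcal P_k$. We use the following classical facts [BE95, Ind61, Jan97].

**(P1) Bernstein's growth bound.** If $z\in\mathbb C$ is within distance $\delta$ of $[-b,b]$, then $|p(z)|\le e^{k\sqrt{2\delta/b}}\sup_{[-b,b]}|p|$. For real $y$, $|p(\mathrm iy)|\le e^{k|y|}\sup_{[-1,1]}|p|$.

**(P2) A consequence of Markov's derivative inequality.** Every compact interval $B$ of length at least $2$ has a subinterval of length $1/(2k^2)$ on which $|p|\ge\frac12\sup_B|p|$.

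**(P3) Gaussian bounds.** We have $|\phi_j(x)|\le e^{x^2/4}$ and $\|p\|_{L^4(\gamma)}\le3^{k/2}\|p\|_{L^2(\gamma)}$.

### A.2 Geometry of the samples

For $|\log m|=O(\ell)$, Mills' ratio gives $b(m)^2/2=L-\log m-\log(a\sqrt{2\pi})+o(1)$. Thus, for fixed $s<s'$,
$$b_s\sim a,\qquad b_s-b_{s'}\sim\frac{(s'-s)\ell}{a},\qquad K\sqrt{\frac{2(b_s-b_{s'})}{b_{s'}}}\sim\sqrt{s'-s}\;\Gamma. \tag{A.1}$$
The window $W_s=[b(2L^s),b_s]$ has length $O(1/a)$.

**Lemma A.1.** Fix $s,\epsilon>0$. The design and evaluation points at one date have the following properties w.h.p.

- **(G1)** All points have absolute value at most $\min(a,b_{-\epsilon})$. Each sample has at most $3L^s$ points outside $[-b_s,b_s]$. The pooled points outside this interval are $L^{-2s-1}$-separated.
- **(G2)** Every interval $B\subset[-\bar ra,\bar ra]$ of length at least $n^{-4c_0}$ contains between $n\gamma(B)/4$ and $4n\gamma(B)$ design points, and $n\gamma(B)\ge cn^{8c_0}$.
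- **(G3)** In the pooled order, every run of design points has length at most $3L$.
- **(G4)** The window $W_s$ contains at least $L^s/15$ disjoint triples of consecutive pooled points of the form $Z<X<Z'$.

*Proof.* The first two claims of (G1) follow from a union bound and binomial concentration. Given their number, the tail points are independent with density $O(a)$. The probability of a close pair is therefore $O(L^{2s}aL^{-2s-1})=o(1)$.

For (G2), note that $1-\bar r^2\ge12c_0$, and apply Chernoff's bound to a grid of mesh $n^{-4c_0}/10$.

The labels of the pooled order statistics form a uniformly random arrangement, independent of their positions. A run longer than $3L$ has probability at most $2n2^{-3L}\to0$.

Finally, $W_s$ contains $(2+o_{\mathbb P}(1))L^s$ points. Split them into blocks of three. Each block has the required pattern with probability $1/8+o(1)$, and each pair of blocks with probability $1/64+o(1)$. Chebyshev's inequality gives (G4). ∎

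## Appendix B. Proofs for least squares

Define
$$\lambda_i=\sup_{0\ne p\in\mathcal P_K}\frac{|p(X_i)|}{\|p\|}\le1.$$
This is the norm of the projection of the $i$th coordinate vector, so $\|\Pi y\|\le\sum_i\lambda_i|y_i|$. At date $0$, the same inequality holds with $\lambda_i=n^{-1/2}$.

### B.1 Growth and persistence

*Proof of Lemma 3.2.* Fix $s>1$ and $\epsilon\in(0,1)$. Put $m=\lceil L/\ell^{1/4}\rceil$, so that $m=o(L)$ and $K/a=o(m)$. Divide the line into cells of length $h=1/(20am)$.

There are $L^{O(1)}$ cells within distance $1/a$ of $[-b_s,b_s]$. Each has expected design count at least $cL^s/m\ge cL^{s-1}$. By Chernoff's bound, w.h.p. all of them contain at least half their expected count. We work on this event.

Let $b\in[\epsilon a,b_s]$, and let $A=\sup_{[-b,b]}|p|$ be attained at $x$. Every cell within distance $1/a$ of $[-b,b]$ contains at least $L^{-C}ne^{-b^2/2}$ design points. It therefore contains one at which
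$$|p|\le B:=L^Cn^{-1/2}e^{b^2/4}\|p\|.$$
Starting from the cell of $x$, choose such a point in every second cell, obtaining $x_1,\dots,x_m$. Then $|x-x_j|\le2mh=1/(10a)$ and $|x_j-x_k|\ge|j-k|h$. The Lagrange interpolant of $p$ at these nodes is bounded at $x$ by
$$B\sum_{j=1}^m\frac{(2m)^{m-1}}{(j-1)!\,(m-j)!}\le(4e)^mB.$$

The interpolation remainder is at most $(10a)^{-m}|p^{(m)}(\zeta)|/m!$ for some $\zeta$ within $1/(10a)$ of $x$. Cauchy's estimate on a circle of radius $1/a$, together with (P1), bounds it by $10^{-m}e^{CK/a}A\le A/2$. Hence
$$A\le2(4e)^mB\le n^{-1/2+o(1)}e^{b^2/4}\|p\|.$$
To obtain (3.1) at a point $x'$, take $s=2$ and $b=\max(|x'|,\epsilon a)$, with $\epsilon$ arbitrarily small.

Taking $b=b_s$ gives $\sup_{[-b_s,b_s]}|p|\preceq\|p\|$. By (P1) and (A.1), $\sup_{[-b_\eta,b_\eta]}|p|\preceq n^{\kappa\sqrt{s-\eta}}\|p\|$ for every real $\eta<1$. Letting $s\downarrow1$ proves the first bound in (3.2). The second follows from (G1), with $\eta=-\epsilon$ and $\epsilon\downarrow0$. ∎

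*Proof of Lemma 3.5.* Write $Y_i=\widehat V_{t+1}(Z_{t+1,i})\ge0$ and $p=\widehat C_t$. Constants belong to $\mathcal P_K$, so $\sum_ip(X_i)=\sum_iY_i$. This proves the first inequality, and it also gives
$$\sum_ip(X_i)_+\ge\tfrac12\sum_i|p(X_i)|. \tag{B.1}$$

By (P2) and (G2), $\lambda_i\le Cn^{-4c_0}$ whenever $|X_i|\le\bar ra$. Condition on the points $Z_{t+1,i}$ and on $\widehat V_{t+1}$. Then $X_i\sim\mathcal N(r_tZ_{t+1,i},\sigma_t^2)$. If $|Z_{t+1,i}|\le a$, the conditional probability that $|X_i|>\bar ra$ is at most $2n^{-4c_0}$. Markov's inequality therefore gives, w.h.p.,
$$\max_i|p(X_i)|\le\|p\|\le\sum_i\lambda_iY_i\le n^{-2c_0}\sum_iY_i\le n^{-2c_0}\sum_i|p(X_i)|. \tag{B.2}$$

Each set $\{p>u\}$ is a union of at most $K+1$ intervals. By (G3), an interval containing $k$ evaluation points contains at most $3L(k+1)$ design points. Integrating over $0<u<\max_i|p(X_i)|$ gives
$$\sum_ip(X_i)_+\le3L\sum_ip(Z_{t,i})_++3L(K+1)\max_i|p(X_i)|.$$
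By (B.2), the last term is $o(1)\sum_i|p(X_i)|$. Now use (B.1) and $p_+\le\widehat V_t$. ∎

### B.2 Quasi-orthogonal polynomials

In this subsection, $\liminf\kappa_n>0$ and $K\le n^{c_0}$. In particular, $L=o(K)$ and $\log K=o(\Gamma)$. For $1\le J\le K$, call a polynomial $f$ *$J$-quasi-orthogonal* if
$$0\ne f\in\mathcal P_{K+J}\qquad\text{and}\qquad f\perp\mathcal P_{K-J}.$$
Such a polynomial cannot be small near the origin.

**Lemma B.1.** On (G1), every $J$-quasi-orthogonal $f$ satisfies $\|f\|\le K^{CJ}\sqrt n\,\sup_{[-1,1]}|f|$.

*Proof.* Let $A=\sup_{[-1,1]}|f|$ and $\omega(x)=\prod_{j=1}^J(x^2+j^2K^{-4})$. Let $\rho$ be the remainder of $f$ on division by $\omega$. It interpolates $f$ at the roots of $\omega$. These roots are $K^{-2}$-separated, and $|f|\le e^2A$ at each of them by (P1). Thus, on $[-a,a]$, we have $|\rho|\le K^{CJ}A$ and $K^{-CJ}\le\omega\le K^{CJ}$.

Since $(f-\rho)/\omega\in\mathcal P_{K-J}$,
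$$\sum_i\frac{f(X_i)^2}{\omega(X_i)}=\sum_i\frac{f(X_i)\rho(X_i)}{\omega(X_i)}.$$
The claim follows from Cauchy–Schwarz. ∎

We turn to the edge of the sample. Fix $0<s<s'$ such that
$$L^{s'}\ell=o(\Gamma). \tag{B.3}$$
This always holds if $s'<1$. For the rest of the subsection, let
$$1\le J\le3L^{s/2},\qquad M=\lfloor L^s/20\rfloor,\qquad \bar b=b_{(s+s')/2}.$$
The window $W_s$ lies to the right of $\bar b$, at distance of order $\ell/a$. Factors of size $L^{O(L^{s'})}$ are $e^{o(\Gamma)}$.

For $q\in\mathbb R^n$, define
$$Q_q(z)=\sum_i\frac{q_i}{z-X_i}.$$
Expansion at infinity shows that $q\perp\mathcal P_k$ if and only if $Q_q(z)=O(z^{-k-2})$. If $q\perp\mathcal P_{K-J}$, then every polynomial $f$ satisfies
$$f(z)Q_q(z)=\sum_i\frac{q_if(X_i)}{z-X_i}+\rho(z),\qquad \deg\rho\le\deg f-K+J-2, \tag{B.4}$$
where $\rho=0$ if the degree bound is negative. Indeed, $\rho(z)=\sum_iq_i(f(z)-f(X_i))/(z-X_i)$, and orthogonality removes all terms of degree at most $K-J$ in $X_i$.

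**Lemma B.2 (Saturation).** W.h.p., for all such $J$ and all $q\perp\mathcal P_{K-J}$,
$$\sum_{X_i\ge\bar b}q_i^2\le e^{-c\Gamma}\|q\|^2,\qquad \max_{Z_i\in W_s}|Q_q(Z_i)|\le e^{-(\sqrt{s'-s}-o(1))\Gamma}\|q\|.$$

*Proof.* Put $b=b_{s'}$ and $k=K-\lceil L\rceil-\lceil6L^{s'}\rceil\sim K$. Let $T_k$ be the Chebyshev polynomial. For a pooled point $z\ge\bar b$, set
$$P_z(x)=T_k(x/b)\,(x/b)^{\lceil L\rceil}\prod_{i:\ |X_i|>b,\ X_i\ne z}(x-X_i).$$
By (G1), $P_z\in\mathcal P_{K-J}$.

The function $x^{2\lceil L\rceil}e^{-x^2/2}$ increases on $[0,b]$. Hence
$$\mathbb E\sum_{|X_i|\le b}(X_i/b)^{2\lceil L\rceil}\le2bne^{-b^2/2}=L^{O(1)}.$$
Since $|T_k|\le1$ on $[-1,1]$, it follows that $\sum_{X_i\ne z}P_z(X_i)^2\le e^{o(\Gamma)}$ w.h.p., uniformly in $z$.

Next use $T_k(x)\ge\frac12e^{k\operatorname{arcosh}x}$ for $x\ge1$, together with (A.1) and the separation in (G1). This gives $|P_z(z)|\ge e^{c\Gamma}$ for $z\ge\bar b$, and $|P_z(z)|\ge e^{(\sqrt{s'-s}-o(1))\Gamma}$ for $z\in W_s$.

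If $z=X_j$, then $q_jP_z(z)=-\sum_{i\ne j}q_iP_z(X_i)$. Cauchy–Schwarz and summation over the $L^{O(1)}$ indices $j$ give the first claim. If $z\in W_s$ is an evaluation point, apply (B.4) to $P_z$. Here $\rho=0$ and $|z-X_i|\ge L^{-C}$, which gives the second claim. ∎

**Lemma B.3 (Alternation).** Fix $\delta>0$. The following holds w.h.p. for every $J$-quasi-orthogonal $u$ and every $f\in\mathcal P_{K+J}$. Take $\rho$ from (B.4) with $q=u$, and put
$$\Psi(z)=\sum_{X_i<\bar b}\frac{u(X_i)f(X_i)}{z-X_i}+\rho(z).$$
Then $|\Psi-fQ_u|\le e^{-c\Gamma}\|u\|\|f\|$ at every evaluation point in $W_s$. Moreover, if
$$\max_{Z_i\in W_s}f(Z_i)\le e^{(\sqrt{s'-s}-\delta)\Gamma}\|f\|, \tag{B.5}$$
then there are $L^{-C}$-separated points $\zeta_1,\dots,\zeta_M\in W_s$ at which $|\Psi|\le e^{-c\Gamma}\|u\|\|f\|$.

*Proof.* The first claim follows from Lemma B.2, (G1), and Cauchy–Schwarz.

Write $Q_u(z)=R(z)/\prod_i(z-X_i)$. We show that the polynomial $R$ has fewer than $2J$ zeros in $W_s$. Otherwise, let $\omega$ be a monic factor of $R$ of degree $2J$ with its roots in $W_s$. Then $Q_u/\omega=Q_q$ for a vector $q$ satisfying $u(X_i)=q_i\omega(X_i)$. In particular, $q\ne0$.

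Since $Q_q(z)=O(z^{-K-J-2})$, we have $q\perp\mathcal P_{K+J}$. Therefore
$$0=\langle q,u\rangle=\sum_iq_i^2\omega(X_i).$$
However, $\omega(X_i)\ge a^{-2J}$ when $X_i<\bar b$, and $|\omega(X_i)|\le(2a)^{2J}$ for all $i$. By Lemma B.2, the sum is positive, a contradiction.

By (G4), at least $M$ of the triples $Z<X<Z'$ have no zero of $R$ in $[Z,Z']$. For each of them, $Q_u$ has opposite signs at $Z$ and $Z'$. Use (B.5), Lemma B.2 and the first claim, and put $\tau=e^{-c\Gamma}\|u\|\|f\|$ with $c$ sufficiently small. At the endpoint where $Q_u>0$, we obtain $\Psi\le\tau$. At the other endpoint, $\Psi\ge-\tau$.

The function $\Psi$ is continuous on $W_s$, so $|\Psi|\le\tau$ somewhere in $[Z,Z']$. Points chosen from different triples are separated by (G1). ∎

**Corollary B.4 (Positive excursions).** Fix $\delta>0$. W.h.p., no $J$-quasi-orthogonal $f$ satisfies (B.5).

*Proof.* Suppose that $f$ satisfies (B.5), and apply Lemma B.3 with $u=f$. The divided difference of $\Psi$ at $\zeta_1,\dots,\zeta_{2J}$ has absolute value at most $L^{CJ}e^{-c\Gamma}\|f\|^2$. It annihilates $\rho$, whose degree is at most $2J-2$. Its absolute value therefore equals
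$$\sum_{X_i<\bar b}\frac{f(X_i)^2}{\prod_{j\le2J}(\zeta_j-X_i)}\ge\tfrac12(2a)^{-2J}\|f\|^2,$$
where we used Lemma B.2. These bounds are incompatible by (B.3). ∎

### B.3 Attainment of the amplification

*Proof of Proposition 3.3.* By passing to subsequences, we may treat two cases. If $K\le L^{10}$, choose $0<s<s'<1$ with $s'-s$ close to $1$. If $K>L^{10}$, choose $s=2$ and $s'=3$. In both cases, (B.3) holds and $M/\log K\to\infty$.

Let $u\in\mathcal P_K$ have norm one and be orthogonal to $\mathcal P_{K-1}$. Let $z_0$ be the smallest evaluation point in $W_s$. Define $\beta\in\mathcal P_K$ by
$$\langle\beta,p\rangle=p(z_0)Q_u(z_0)=\sum_i\frac{u(X_i)p(X_i)}{z_0-X_i},\qquad p\in\mathcal P_K.$$
The second equality is (B.4) with $J=1$. Separation gives $\|\beta\|\le L^C$. Taking $p=u$ and using Lemma B.2 gives $\|\beta\|\ge1/(3a)$.

The polynomial $(z_0-x)\beta(x)$ is $1$-quasi-orthogonal and has norm at least $L^{-C}$. By Lemma B.1,
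$$A:=\sup_{[-1,1]}|\beta|\ge K^{-C}n^{-1/2}.$$
By (P2) and (G2), there are $n'\ge cn/K^2$ design points in $[-1,1]$ at which $A/2\le|\beta|\le A$.

Now
$$\langle\beta,e_H\rangle=\sum_i\beta(X_i)\,g_{H+1}(Z_{H+1,i})-\langle\beta,\overline C_H\rangle.$$
Condition on both samples at date $H$ and on all responses except those at the $n'$ selected points. The remaining responses are independent and bounded. Their variances are bounded below, since $x\mapsto\operatorname{Var}g_{H+1}(r_Hx+\sigma_HG)$ is positive and continuous. By the Berry–Esseen theorem, the conditional probability that $|\langle\beta,e_H\rangle|\le\tau$ is at most
$$\frac{C\tau}{A\sqrt{n'}}+\frac C{\sqrt{n'}}.$$
Consequently, w.h.p.,
$$|\langle\beta,e_H\rangle|\ge K^{-C},\qquad K^{-C}\le\|e_H\|\le K. \tag{B.6}$$
The last upper bound follows from (2.3), because $y_H=0$ and $\sqrt n\,r^K\to0$.

Suppose that $f=e_H$ satisfies (B.5). Apply Lemma B.3 with $J=1$, for which $\rho=0$. The Lagrange interpolant of $\Psi$ at $\zeta_1,\dots,\zeta_M$ is at most $L^{CM}e^{-c\Gamma}\|e_H\|$ in absolute value at $z_0$.

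Let $d\asymp\ell/a$ be the distance from $W_s$ to $\bar b$. On $W_s$, we have $|\Psi^{(M)}|/M!\le d^{-M-1}\|e_H\|$. The interpolation remainder is therefore at most
$$|W_s|^Md^{-M-1}\|e_H\|\le ae^{-M}\|e_H\|.$$
Thus $\Psi(z_0)$ is smaller in absolute value than every fixed power of $1/K$. By the first claim of Lemma B.3, so is $\langle\beta,e_H\rangle$, contradicting (B.6).

Hence (B.5) fails, and $\max_ie_H(Z_i)\ge K^{-C}e^{(\sqrt{s'-s}-\delta)\Gamma}$. Since $\log K=o(\Gamma)$ and $\delta$ is arbitrary, the proposition follows. ∎

*Proof of Proposition 3.4.* Assume $e\ne0$. Let $I$ be the support of $y$, and put
$$J=|I|,\qquad w(x)=\prod_{j\in I}(x-X_j),\qquad f=we.$$
For $p\in\mathcal P_{K-J}$, we have $\langle f,p\rangle=\langle e,wp\rangle=\langle y,wp\rangle=0$. Thus $f$ is $J$-quasi-orthogonal.

We first show that $\|f\|\succeq\|e\|$. Outside the intervals $B_j=[X_j-1,X_j+1]$, $j\in I$, we have $|w|\ge1$. By (P2) and $J=o(K)$, each $B_j$ has a subinterval of length $K^{-4}$ on which $|e|\ge\frac12\sup_{B_j}|e|$ and which is at distance at least $K^{-4}$ from every root of $w$. By (G2), this subinterval holds at least a fraction $cK^{-4}\exp(-2a)$ of the design points in $B_j$. Hence
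$$\sum_{X_i\in B_j}e(X_i)^2\le CK^{4+8J}\exp(2a)\,\|f\|^2=n^{o(1)}\|f\|^2.$$
Summing over $j$ proves the claim.

On $W_{2\eta}$, we have $0<w\le(2a)^J=n^{o(1)}$. The first assertion now follows from Corollary B.4 with $s=2\eta$, $s'\uparrow1$ and $\delta\downarrow0$. The second follows from Lemma B.1, since $|w|\le(2a)^J$ on $[-1,1]$. ∎

### B.4 Proof of Theorem 3.1

By passing to subsequences, assume that $\kappa_n\to\kappa\in[0,\infty]$. For finite $\kappa$, write $\theta_t=\theta_t(\kappa)$.

**Upper bound.** Suppose that $\kappa<\infty$. For $0\le t<H$, let $\mathcal E_t=\{i:|Z_{t+1,i}|>b_2\}$. By (G1), this set has at most $3L^2$ elements.

The average $n^{-1}\sum_{i\notin\mathcal E_t}\exp(Z_{t+1,i}^2/2)$ has expectation at most $a$. Thus (2.3) and (3.1) give
$$\|y_t\mathbf 1_{\mathcal E_t^c}\|\preceq\|e_{t+1}\|. \tag{B.7}$$

The Gaussian variables $X_{t,i}-r_tZ_{t+1,i}$ are independent of the points $Z_{t+1,i}$. Their maximum absolute value over $\mathcal E_t$ is $O_{\mathbb P}(\sqrt\ell)$. Together with (3.1), this gives, uniformly over $i\in\mathcal E_t$,
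$$|X_{t,i}|=(r_t+o_{\mathbb P}(1))a,\qquad \lambda_i\preceq n^{-\sigma_t^2/2}. \tag{B.8}$$
Also, $|y_{t,i}|\preceq n^\kappa\|e_{t+1}\|$ by (3.2). Equation (2.2) now yields
$$\|e_t\|\preceq\varepsilon_n+n^{(\kappa-\sigma_t^2/2)_+}\|e_{t+1}\|,\qquad\text{and hence}\qquad \|e_t\|\preceq n^{\theta_t}\varepsilon_n. \tag{B.9}$$

We have $\|e_0\|=\sqrt n\,|\widehat v-v|$. If $\kappa>0$, then $\varepsilon_n=n^{o(1)}$. This proves part 2, and part 1 for $\kappa>0$.

If $\kappa=0$ and $K\ge L/4$, then $\theta_0=0$ and $\varepsilon_n/\sqrt n\le n^{-c}$, so (B.9) again gives consistency.

If $K<L/4$, then (P3) shows that each normalized sample Gram matrix of $\phi_0,\dots,\phi_K$ has expected squared Frobenius distance at most $(K+1)^29^K/n\to0$ from the identity. Hence $\|y_t\|\le2\|e_{t+1}\|$ w.h.p., and $\widehat v-v=O_{\mathbb P}(\varepsilon_n/\sqrt n)$, which tends to zero. This completes part 1.

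**Lower bound for finite $\kappa>\kappa^\star$.** Since $nr^{2K}\to0$, (2.1) shows that w.h.p. $|\overline C_t|\le2$ at all sample points.

Let $t_0$ be the least $t$ with $\kappa>\sigma_t^2/2$. By monotonicity, this inequality holds for all $t_0\le t<H$. Also $\theta_{t_0}=\theta_0>1/2$. We prove by backward induction that
$$\max_ie_t(Z_{t,i})\succeq n^{\theta_t+\kappa},\qquad \max(t_0,1)\le t\le H. \tag{B.10}$$
Proposition 3.3 gives the case $t=H$. Assume (B.10) at $t+1$, where $\max(t_0,1)\le t<H$.

*Step 1: the norm of the error.* Let $i^\ast$ attain the maximum at date $t+1$. Then $y_{t,i^\ast}\succeq n^{\theta_{t+1}+\kappa}$, so $i^\ast\in\mathcal E_t$ by (B.7) and (B.9). Every entry of $y_t$ is at least $-2$. By (B.7), the negative part of $y_t$ therefore has norm $\preceq n^{\theta_{t+1}}$.

Take $q(x)=x^{2m}$ with $m=\lceil r_t^2L/2\rceil$. This is a nonnegative element of $\mathcal P_K$, and
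$$\mathbb E\|q\|^2=n(4m-1)!!\le Cn(4m/e)^{2m}.$$
By (B.8), $X_{t,i^\ast}^2=4m(1+o_{\mathbb P}(1))$. Hence $q(X_{t,i^\ast})/\|q\|\succeq n^{-\sigma_t^2/2}$.

Pair (2.2) with $q/\|q\|$. The index $i^\ast$ contributes $\succeq n^{\theta_t}$. The negative entries and $\Pi_t\xi_t$ contribute $\preceq n^{\theta_{t+1}}$ in absolute value. Since $\theta_t>\theta_{t+1}$, we conclude that $\|e_t\|\succeq n^{\theta_t}$.

*Step 2: a few outliers carry the error.* Fix $\eta\in(0,1/2)$, and set
$$I=\{i:|Z_{t+1,i}|>b_\eta\},\qquad e^\sharp=\Pi_t(y_t\mathbf 1_I),\qquad e^\flat=e_t-e^\sharp.$$
Repeat the proof of (B.9), using the first bound in (3.2) on $\mathcal E_t\setminus I$. For some $c=c(\eta)>0$, this gives
$$\|e^\flat\|\preceq n^{\theta_{t+1}}+n^{\theta_{t+1}+\kappa\sqrt{1-\eta}-\sigma_t^2/2}\preceq n^{\theta_t-c}.$$
Thus $\|e^\sharp\|\succeq n^{\theta_t}$.

*Step 3: amplification.* By (G1) and (B.8), Proposition 3.4 applies to $e^\sharp$. It gives an evaluation point in $[-b_{2\eta},b_{2\eta}]$ at which
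$$e^\sharp\succeq n^{\theta_t+\kappa\sqrt{1-2\eta}}.$$
At this point, $|e^\flat|\preceq n^{\theta_t-c+\kappa\sqrt{1-2\eta}}$ by (3.2). The same lower bound therefore holds for $e_t$. Letting $\eta\downarrow0$ proves (B.10).

*Step 4: the output.* If $t_0=0$, then (B.10) at $t=1$ and $\widehat V_1\ge0$ give
$$\widehat v\succeq n^{\theta_1+\kappa-1}=n^{\theta_0-1/2}.$$

If $t_0\ge1$, use the decomposition of Step 2 at $t=t_0$. Apply the second assertion of Proposition 3.4 to $e^\sharp$, and (3.1) to $e^\flat$. This gives $\sup_{[-1,1]}|e_{t_0}|\succeq n^{\theta_0-1/2}$. By (P2), (G2) and $\theta_0>1/2$,
$$\sum_i|\widehat C_{t_0}(X_{t_0,i})|\succeq n^{\theta_0+1/2}.$$
Applying Lemma 3.5 at dates $t_0,\dots,1$ again gives $\widehat v\succeq n^{\theta_0-1/2}$. Together with part 2, this proves part 3, and part 4 for finite $\kappa$.

**Lower bound for $\kappa=\infty$.** Proposition 3.3 and Lemma 3.5 give, w.h.p.,
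$$\widehat v\ge\frac{e^{\Gamma/2}-2}{n(7L)^H}.$$
The right side tends to infinity because $\Gamma/L\to\infty$. ∎

## Appendix C. Proof for quasi-regression

*Proof of Theorem 4.1.* Write $\|\cdot\|_2$ for the $L^2(\gamma)$ norm, and put $D_t=\|\widetilde C_t-C_t\|_2$, so that $D_{H+1}=0$. Let $F_t$ be $\widetilde C_t$ minus its conditional mean given $\widetilde C_{t+1}$. The maximum with the payoff, the transition, and the Hermite projection are all contractions in $L^2(\gamma)$. Hence, by (2.1),
$$D_t\le D_{t+1}+r^K+\|F_t\|_2. \tag{C.1}$$

Let $(X,Z)$ be a pair from batch $t$. By (P3) and Cauchy–Schwarz,
$$|\widetilde V_{t+1}(Z)\phi_j(X)|\le\sqrt{K+1}\,(2+D_{t+1})\,e^{(X^2+Z^2)/4}.$$
The covariance matrix of $(X,Z)$ has eigenvalues $1\pm r_t$. The exponential therefore has a finite $p$th moment whenever $p<2/(1+r)$. Take $p=1/(1-\alpha)$, which satisfies this condition and lies in $(1,2)$.

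For independent centered variables, $\mathbb E|\sum_iU_i|^p\le2\sum_i\mathbb E|U_i|^p$ [vBE65]. Apply this inequality conditionally to each of the $K+1$ Hermite coefficients of $F_t$, and sum their first absolute moments. We obtain
$$\mathbb E\|F_t\|_2\le CK^{3/2}n^{-\alpha}(2+\mathbb ED_{t+1}).$$
If $K^{3/2}\le n^\alpha$, iteration of (C.1) gives $\mathbb ED_1\le C(r^K+K^{3/2}n^{-\alpha})$. The first claim follows because $\mathbb E|\widetilde v-v|\le\mathbb ED_1+n^{-1/2}$.

For the second claim, Cauchy–Schwarz and the $L^4$ bound in (P3) give
$$\mathbb E\|F_t\|_2^2\le\frac{(K+1)9^K}{n}\,\mathbb E(2+D_{t+1})^2.$$
If $K9^K\le n$, iteration of (C.1) in mean square gives $\mathbb ED_1^2\le C(r^{2K}+K9^K/n)$. Finally, $\mathbb E|\widetilde v-v|^2\le2\mathbb ED_1^2+2/n$. ∎
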